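# Interventional Causal Representation Learning with Entire Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

A *do* intervention confines the latent factors to a hyperplane. Ahuja et al. (2023) used this fact to identify the intervened latent up to shift and scaling, with no assumption on how the latents depend on each other. Their decoder must be a polynomial with a full-column-rank coefficient matrix, which makes the latents linear functions of the observations. Does the guarantee extend to deep decoders? We prove that it does whenever the decoder extends to a proper injective holomorphic map. This class contains theirs, and it contains affine coupling flows of any depth and width with GELU or sine activations. Two *do* interventions identify a latent exactly up to shift and scaling, and one suffices for polynomial members of the class. Both counts are optimal. If the holomorphic extension is only at most $s$-to-one, then $2(s+1)^2$ interventions disentangle the latent exactly, and the order $s^2$ is optimal. We also treat imperfect interventions, observational data with independent support, and finite samples.

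## 1. Introduction

Causal representation learning asks when latent factors $z\in\mathbb R^d$ can be recovered from observations $x=g(z)\in\mathbb R^n$. Guarantees that use only the support of $z$ are attractive because they allow confounding, cycles and arbitrary noise distributions.

The main guarantee of this kind is Theorem 5.3 of Ahuja et al. (2023). An autoencoder reconstructs the data and keeps one code coordinate constant on the data from a *do* intervention. That coordinate then equals the intervened latent up to shift and scaling. The theorem needs $g$ to be a polynomial of degree $p$ whose coefficient matrix has full column rank. This forces $n\ge\binom{d+p}{p}$, and it makes $z$ a linear function of $x$. Their extension to sparse polynomials relaxes the first restriction but keeps the second. For general decoders they prove approximate identification, with a number of interventions that diverges as the error tends to zero.

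*Can a fixed number of do interventions give exact identification when the decoder is a deep network?* We show that it can. Many invertible networks remain invertible on complex inputs. Two such decoders that fit the same data differ by an automorphism of $\mathbb C^d$. These automorphisms are very flexible. However, by Picard's theorem, one that sends two parallel hyperplanes to hyperplanes acts affinely on the coordinate that defines them.

**Contributions.** None of our results assumes that the decoder or the intervention values are generic.

- ***do* interventions.** If the decoder has a proper injective holomorphic extension, two interventions identify a latent up to shift and scaling. One suffices for polynomial decoders of this kind, of any unknown degree, which includes the theorem of Ahuja et al. as a special case. We determine exactly which finite families of single-node and multi-node *do* interventions suffice.
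- **Decoders with several sheets.** If the extension is proper and at most $s$-to-one, the worst-case number of interventions per latent is $\Theta(s^2)$.
- **Perfect and imperfect interventions.** One dataset in which the range of a latent is cut at two points identifies that latent. The same argument applies to observational data with independent support.
- **Finite samples.** For an analytic architecture with $N$ parameters, $N+2$ noiseless samples per dataset almost surely suffice.

**Table 1.** Summary of results. The first two rows are from Ahuja et al. (2023). Counts are per latent. The class $\mathcal E_s$ is defined in Section 4, and it allows $n=d$.

| Input data | Assumption on $g$ | Identification |
|---|---|---|
| Obs + 1 *do* | Full-column-rank polynomial | Shift and scale |
| Obs + many *do* | Diffeomorphism | Approximate, component-wise |
| Obs + 1 *do* | Polynomial in $\mathcal E_1$ | Shift and scale (Theorem 5.3) |
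| Obs + 2 *do* | $\mathcal E_1$, including GELU flows | Shift and scale (Theorem 5.3) |
| Obs + $2(s+1)^2$ *do* | $\mathcal E_s$ | Exact, component-wise (Theorem 5.6) |
| Obs + 1 range-restricting intervention | $\mathcal E_1$ | Shift and scale (Theorem 5.9) |
| Obs with bounded product support | $\mathcal E_1$ | Permutation, shift and scale (Theorem 6.3) |

## 2. Related Work

One line of work uses supports or weak invariances. The full-rank polynomial assumption reappears in Zhang et al. (2023) and in Ahuja et al. (2024), whose guarantee for general diffeomorphisms only excludes a prescribed family of entangled solutions. Under linear mixing, Bing et al. (2024) identify all latents from $O(\log d)$ multi-node *do* interventions, and Lee et al. (2026) give finite-sample guarantees with few environments. Independent support was proposed as a disentanglement criterion by Wang & Jordan (2021) and Roth et al. (2023). Barin-Pacela et al. (2024) use axis-aligned density discontinuities to identify a quantization of the latents under general diffeomorphisms. Our boundary-matching step in Appendix A.5 is in the same spirit.

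A second line allows general decoders and uses more than supports. Von Kügelgen et al. (2023) and Varıcı et al. (2024) use two stochastic perfect interventions per node. They need smooth densities that factorize over an acyclic graph, and they identify the latents up to component-wise nonlinear maps. Buchholz et al. (2023) treat linear Gaussian latents, and they show that *do* interventions do not give linear identification under general mixing. Cao et al. (2026) need only logarithmically many environments but use paired observations. Manring & Huang (2026) combine real-analytic mixing with independent Laplace-like sources. To our knowledge, no earlier result obtains exact identification from the supports of finitely many *do* interventions for a universally approximating class of decoders.

Our tools are classical. Coupling layers are the "overshears" of complex geometry (Andersén & Lempert, 1992), and using Picard's theorem to show that a map preserves a fibration is a familiar device in that field. Theorem 5.6 adapts the auxiliary-polynomial method for functions that share pairs of values (Czubiak & Gundersen, 1997; Steinmetz, 2024). The sample bound uses the dimension-counting idea of Sontag (2002).

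## 3. Setup: Autoencoders and Supports

We use the data-generating process of Ahuja et al. (2023), with $d\ge2$. In each dataset,
$$z\sim\mathbb P,\qquad x=g(z).$$
The distribution $\mathbb P$ depends on the dataset. The decoder $g:\mathbb R^d\to\mathbb R^n$ is shared, and it is injective on the union of the latent supports. Supports are closed sets. We write $\mathcal Z$ for the observational support and $\mathcal X=g(\mathcal Z)$.

The learner finds an encoder $f:\mathbb R^n\to\mathbb R^d$ and a decoder $h:\mathbb R^d\to\mathbb R^n$ such that
$$h(f(g(z)))=g(z)\quad\text{for all $z$ in the support of each dataset.}\tag{1}$$
The representation is $\hat z=f(g(z))$. The encoder is an arbitrary function unless we say otherwise.

We say that $\hat z_k$ **identifies $z_i$ up to shift and scaling** if $\hat z_k=\lambda z_i+c$ on all the supports, for real constants $\lambda\ne0$ and $c$.

## 4. Stepping Stone: Identification up to a Holomorphic Automorphism

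**Assumption 4.1.** $\mathcal Z$ has non-empty interior in $\mathbb R^d$.

**Definition 4.2.** A map $g:\mathbb R^d\to\mathbb R^n$ belongs to $\mathcal E_s$ if it extends to a holomorphic map $\mathbb C^d\to\mathbb C^n$ that is proper and at most $s$-to-one. Proper means that $\|g(z)\|\to\infty$ as $\|z\|\to\infty$ in $\mathbb C^d$. We use the same letter for the extension.

**Assumption 4.3.** The true decoder $g$ belongs to $\mathcal E_1$.

**Constraint 4.4.** The learned decoder $h$ belongs to $\mathcal E_1$.

By the **polynomial case** we mean that $g$ and $h$ are also polynomials. Their degrees are arbitrary and need not agree.

An entire map with an entire left inverse is proper and injective. This gives two families of examples.

*Full-rank polynomials.* The decoders of Ahuja et al. have linear left inverses. So do their learned decoders: the learned coefficient matrix has the same shape as the true one, and (1) forces its column space to contain the true column space. Their setting is therefore an instance of the polynomial case.

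*Flows.* An affine coupling layer (Dinh et al., 2017) has the form
$$(y,y')\mapsto\big(y,\;y'\odot e^{\phi(y)}+\psi(y)\big).$$
The layer and its inverse are entire if $\phi$ and $\psi$ are networks with entire activations, such as the exact GELU, sine, Gaussian or polynomial activations. Every composition of these layers and injective affine maps thus lies in $\mathcal E_1$, for all weights. For $n=d$, such flows approximate every $C^2$ diffeomorphism of $\mathbb R^d$ in $L^p$ on compact sets (Teshima et al., 2020).

**Theorem 4.5.** *Under Assumptions 4.1 and 4.3, let $(f,h)$ solve (1) under Constraint 4.4. There is a biholomorphic map $a:\mathbb C^d\to\mathbb C^d$ with $a(\mathbb R^d)=\mathbb R^d$ and $g=h\circ a$, such that $\hat z=a(z)$ on all the supports. In the polynomial case, $a$ is a polynomial map.*

The proof is in Appendix A.1. Reconstruction alone gives nothing more, since $g\circ a^{-1}\in\mathcal E_1$ for every such $a$. The use of the theorem is that a fit on a small real set produces a bijection of all of $\mathbb C^d$.

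## 5. Exact Identification with Interventional Data

### 5.1 Identification with *do* interventions

Suppose we have $t$ datasets from interventions on $z_i$, with latent supports $\mathcal Z^{(i,j)}$ for $j=1,\dots,t$.

**Assumption 5.1.** There are distinct real numbers $\alpha_1,\dots,\alpha_t$ such that $\mathcal Z^{(i,j)}$ lies in the hyperplane $\{z_i=\alpha_j\}$ and has non-empty interior relative to it.

**Constraint 5.2.** For each $j$, some encoder component $f_{k_j}$ takes a constant value $\beta_j$ on $g(\mathcal Z^{(i,j)})$.

These are the interventional assumption and constraint of Ahuja et al., applied to each dataset. The learner need not know the target, the values, or that two datasets share a target. The true autoencoder satisfies the constraint.

**Theorem 5.3 (Main theorem).** *Under Assumptions 4.1, 4.3 and 5.1, let $(f,h)$ solve (1) under Constraints 4.4 and 5.2.*

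1. *If $t=2$, then $k_1=k_2$, and $\hat z_{k_1}$ identifies $z_i$ up to shift and scaling.*
2. *In the polynomial case, $\hat z_{k_1}$ identifies $z_i$ up to shift and scaling already when $t=1$.*

*If every latent receives this many interventions, then $\hat z=\Lambda\Pi z+c$, with $\Lambda$ invertible and diagonal and $\Pi$ a permutation matrix. Moreover, $h(\Lambda\Pi z+c)=g(z)$ on all of $\mathbb R^d$.*

The proof is in Appendix A.2, and the idea is as follows. The map $a$ sends the complex hyperplanes $\{z_i=\alpha_1\}$ and $\{z_i=\alpha_2\}$ onto $\{\hat z_k=\beta_1\}$ and $\{\hat z_k=\beta_2\}$. Since $a$ is injective, $a_k$ omits both $\beta_1$ and $\beta_2$ on every other hyperplane $\{z_i=\alpha\}$. An entire function that omits two values is constant, so $a_k$ depends only on $z_i$.

**Which interventions are necessary?** The next result shows that neither count can be lowered, even when the learner knows all targets and values and has multi-node interventions.

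**Theorem 5.4.** *Let Assumptions 4.1 and 4.3 hold. Take any finite family of do interventions, each fixing one or more latents. Suppose that it does not contain two single-node interventions on $z_i$ with distinct values. Then some autoencoder with $h\in\mathcal E_1$ solves (1) and outputs the true value of every intervened latent in every dataset, while no $\hat z_k$ is a function of $z_i$ alone. If $g$ is polynomial and the family has no single-node intervention on $z_i$, then $h$ can be taken polynomial.*

Learners based on these support constraints therefore need exactly $2d$ interventions to identify all latents, or $d$ in the polynomial case. In particular, the logarithmic designs of Bing et al. (2024) do not extend to these decoders.

**Beyond one sheet.** Some condition on the complex extension is needed. The entire map
$$g(z)=\big(z_1+\tfrac14\sin(\pi z_1)\sin z_2,\;z_2\big)$$
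is a diffeomorphism of $\mathbb R^2$. Yet the entangled solution $f=h=\mathrm{id}$ satisfies Constraint 5.2 for interventions on $z_1$ at all integer values.

We now show that properness and a bound on the fibers are enough. This covers flows with monotone polynomial activations such as $u+u^3$ between the layers. It also covers every degree-$p$ polynomial map whose degree-$p$ parts have no common nonzero complex root, with $s\le p^d$ by Bézout's theorem. Since $h$ can now have several inverse branches, the encoder must choose among them consistently.

**Assumption 5.5.** There is a connected open set $U\subseteq\mathcal Z$ on which $a=f\circ g$ is real analytic with invertible Jacobian. Each $\mathcal Z^{(i,j)}\cap U$ has non-empty interior relative to $\{z_i=\alpha_j\}$.

The first sentence holds automatically if $f$ is continuous and $g,h$ have rank-$d$ Jacobians at real points. In that case $a$ is locally the composition of $g$ with an analytic left inverse of $h$.

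**Theorem 5.6.**

1. *Let $g,h\in\mathcal E_s$, and let Assumptions 5.1 and 5.5 hold. Suppose $(f,h)$ solves (1) under Constraint 5.2, with all $k_j=k$ and with distinct $\beta_j$. If $t\ge2(s+1)^2$, then $\nabla_{z_{-i}}a_k=0$ on $U$. In particular, if $U$ is convex, $\hat z_k$ is a strictly monotone function of $z_i$ on $U$.*
2. *For every $s\ge8$, there is an example with polynomial $g,h\in\mathcal E_s$, $d=n=11$ and $t=\lfloor s/4\rfloor^2$ in which all other hypotheses of part 1 hold and its conclusion fails.*

Theorem A.12 of Ahuja et al. bounds the same gradient by $\epsilon$ for general diffeomorphisms, using on the order of $\epsilon^{-1}\log(1/\epsilon)$ random interventions. On $\mathcal E_s$, part 1 reaches $\epsilon=0$ with a fixed number of arbitrary interventions. The proofs are in Appendices A.3 and A.4. In the example for part 2, $g$ is injective on the latent support but not on all of $\mathbb R^{11}$.

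### 5.2 Perfect and imperfect interventions

Now consider one interventional dataset, with support $\mathcal Z'$, in which the targeted latents stay random but have ranges that no longer depend on their parents. Any number of latents may be targeted. Let $U$ be the interior of $\mathcal Z$, and let $\hat U$ be the interior of $f(\mathcal X)$.

**Assumption 5.7.** There are closed sets $I_1,\dots,I_d\subseteq\mathbb R$ with $\mathcal Z'\cap U=U\cap\prod_jI_j$.

For example, suppose the support is described by conditions $z_j\in S_j(\mathrm{Pa}(z_j))$, and the intervention replaces $S_j(\cdot)$ by a fixed set $I_j$ at each target. Then the assumption holds with $I_j=\mathbb R$ at the other nodes.

**Constraint 5.8.** There are closed sets $\hat I_1,\dots,\hat I_d\subseteq\mathbb R$ with $f(g(\mathcal Z'))\cap\hat U=\hat U\cap\prod_j\hat I_j$.

Call $\alpha\in\partial I_i$ **visible** if some $z\in U$ has $z_i=\alpha$ and $z_j\in\operatorname{int}I_j$ for all $j\ne i$.

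**Theorem 5.9.** *Under Assumptions 4.1, 4.3 and 5.7, let $(f,h)$ solve (1) under Constraints 4.4 and 5.8. If $I_i$ has two visible boundary points, then some $\hat z_k$ identifies $z_i$ up to shift and scaling. In the polynomial case, one visible boundary point suffices.*

The two boundary points play the role of two *do* interventions (Appendix A.5). For instance, if $\mathcal Z=\mathbb R^d$, a single intervention that gives $z_i$ a bounded interval as its range identifies $z_i$, whatever descendants it has. The corresponding result of Ahuja et al., their Theorem 5.8, gives block affine identification under different support conditions.

## 6. Extension to Observational Data with Independent Support

In this section there is no interventional data. The latents may be dependent and unbounded.

**Assumption 6.1.** $\mathcal Z=\prod_j\mathcal Z_j$, where each $\mathcal Z_j\subseteq\mathbb R$ has non-empty interior.

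**Constraint 6.2.** $f(\mathcal X)$ is a Cartesian product of $d$ subsets of $\mathbb R$.

**Theorem 6.3.** *Let Assumptions 4.3 and 6.1 hold. Every solution of (1) under Constraints 4.4 and 6.2 has a component that identifies $z_i$ up to shift and scaling if and only if $\mathcal Z_i$ is neither $\mathbb R$ nor a closed half-line. In the polynomial case, the condition becomes $\mathcal Z_i\ne\mathbb R$.*

The proof is in Appendix A.5. Ahuja et al. require only pairwise support independence, which is too weak for flows. On $[-1,1]^3$, replacing $z_3$ by $z_3e^{-(1-z_1^2)(1-z_2^2)}$ leaves every pairwise support equal to $[-1,1]^2$.

## 7. Practical Considerations: Finite Samples and Approximate Fits

Fix an architecture $(f_\theta,h_\theta)$ with $\theta\in\mathbb R^N$. Assume both maps are jointly real analytic in parameter and input, and that $h_\theta\in\mathcal E_1$ for every $\theta$. A GELU coupling flow with zero padding, paired with its left inverse, is an example. For two interventions on $z_i$ and a fixed index $k$, define
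$$L(\theta)=\mathbb E\|h_\theta(f_\theta(x))-x\|^2+\sum_{j=1}^2\operatorname{Var}_j\big(f_{\theta,k}(x)\big).$$
The expectation is over observational data, and $\operatorname{Var}_j$ is the variance under intervention $j$.

**Theorem 7.1.** *Let Assumptions 4.1, 4.3 and 5.1 hold with $t=2$.*

1. *Suppose $z$ has a density in the observational data and $z_{-i}$ has a density under each intervention. Draw $N+2$ independent samples from each of the three distributions. Almost surely, for every $\theta$ at which the empirical version of $L$ vanishes, $\hat z_k$ identifies $z_i$ up to shift and scaling.*
2. *Suppose the supports are compact. For every closed ball of parameters there are $C,\kappa>0$ such that $\min_{\lambda,c}\mathbb E(\hat z_k-\lambda z_i-c)^2\le C\,L(\theta)^\kappa$ on that ball.*

The proof is in Appendix A.6. The constants in part 2 depend on the architecture, the ball and the data distribution, and we give no explicit bounds for them.

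## 8. Conclusions

Two *do* interventions per latent give exact identification for a universally approximating class of decoders, using supports alone. Over proper entire decoders, the number of interventions needed is governed by the number of complex sheets.

The results assume noiseless observations and a known latent dimension, and we report no experiments. They do not cover tanh, sigmoid or ReLU networks, which are not entire. We do not know whether a fixed number of interventions suffices for flows with meromorphic activations such as tanh.

## References

- Ahuja, K., Mahajan, D., Wang, Y., and Bengio, Y. Interventional causal representation learning. *ICML*, 2023. arXiv:2209.11924.
- Ahuja, K., Mansouri, A., and Wang, Y. Multi-domain causal representation learning via weak distributional invariances. *AISTATS*, 2024.
- Andersén, E. and Lempert, L. On the group of holomorphic automorphisms of $\mathbb C^n$. *Invent. Math.*, 110, 1992.
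- Barin-Pacela, V., Ahuja, K., Lacoste-Julien, S., and Vincent, P. On the identifiability of quantized factors. *CLeaR*, 2024.
- Bierstone, E. and Milman, P. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 67, 1988.
- Bing, S., Ninad, U., Wahl, J., and Runge, J. Identifying linearly-mixed causal representations from multi-node interventions. *CLeaR*, 2024.
- Buchholz, S., Rajendran, G., Rosenfeld, E., Aragam, B., Schölkopf, B., and Ravikumar, P. Learning linear causal representations from interventions under general nonlinear mixing. *NeurIPS*, 2023.
- Cao, H., Hao, Z., You, Z., Guo, L., and Li, T. Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.
- Chirka, E. M. *Complex Analytic Sets*. Kluwer, 1989.
- Czubiak, T. and Gundersen, G. Meromorphic functions that share pairs of values. *Complex Variables*, 34, 1997.
- Dinh, L., Sohl-Dickstein, J., and Bengio, S. Density estimation using Real NVP. *ICLR*, 2017.
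- Lee, I., Jin, T., and Aragam, B. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.
- Łojasiewicz, S. *Introduction to Complex Analytic Geometry*. Birkhäuser, 1991.
- Manring, I. and Huang, K. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
- Roth, K., Ibrahim, M., Akata, Z., Vincent, P., and Bouchacourt, D. Disentanglement of correlated factors via Hausdorff factorized support. *ICLR*, 2023.
- Selberg, H. L. Algebroide Funktionen und Umkehrfunktionen Abelscher Integrale. *Avh. Norske Vid.-Akad. Oslo*, 8, 1934.
- Sontag, E. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 12, 2002.
- Steinmetz, N. Algebraic curves and meromorphic functions sharing pairs of values. arXiv:2410.01624, 2024.
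- Teshima, T., Ishikawa, I., Tojo, K., Oono, K., Ikeda, M., and Sugiyama, M. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
- Valiron, G. Sur la dérivée des fonctions algébroïdes. *Bull. Soc. Math. France*, 59, 1931.
- Varıcı, B., Acartürk, E., Shanmugam, K., and Tajer, A. General identifiability and achievability for causal representation learning. *AISTATS*, 2024.
- von Kügelgen, J., et al. Nonparametric identifiability of causal representations from unknown interventions. *NeurIPS*, 2023.
- Wang, Y. and Jordan, M. I. Desiderata for representation learning: A causal perspective. arXiv:2109.03795, 2021.
- Zhang, J., et al. Identifiability guarantees for causal disentanglement from soft interventions. *NeurIPS*, 2023.

## Appendix A. Proofs

**Preliminaries.** Write $H_{i,\alpha}=\{z\in\mathbb C^d:z_i=\alpha\}$. A holomorphic map is *finite* if it is proper and has finite fibers. We use four standard facts about analytic sets (Chirka, 1989; Łojasiewicz, 1991).

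- **(F1)** A finite map sends analytic sets to analytic sets of the same dimension (Remmert's theorem), and irreducible sets to irreducible sets.
- **(F2)** An analytic set strictly contained in an irreducible one has smaller dimension. A holomorphic function on a domain in $\mathbb C^d$ that vanishes on a non-empty open subset of $\mathbb R^d$ is zero. Hence an analytic subset of $\mathbb C^d$ that has dimension $d$, or contains such a real open set, is $\mathbb C^d$.
- **(F3)** A continuous map $\mathbb C^d\to\mathbb C^d$ with analytic graph is holomorphic. If the graph is algebraic, the map is polynomial.
- **(F4)** A finite surjection between irreducible analytic sets is a locally biholomorphic covering of manifolds, with a constant number of sheets, outside a lower-dimensional analytic subset of the target. We call this subset its critical set.

Appendix A.3 also uses the second main theorem for algebroid functions (Valiron, 1931; Selberg, 1934). We state it for $t$ finite values together with the omitted value $\infty$, and we write the counting functions by Jensen's formula. Let $M_r$ denote the average over the circle $|\zeta|=r$.

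- **(F5)** Let $u_1(\zeta),\dots,u_\nu(\zeta)$ be the non-constant roots of an irreducible monic polynomial of degree $\nu$ with entire coefficients. Put $T(r)=M_r\sum_l\log^+|u_l|$. For distinct $\alpha_1,\dots,\alpha_t\in\mathbb C$,
$$\sum_{j=1}^tM_r\sum_l\log|u_l-\alpha_j|\ \ge\ (t+1-2\nu)\,T(r)-O\big(\log r+\log^+T(r)\big)$$
as $r\to\infty$ outside a set of finite Lebesgue measure.

### A.1 Identification up to an automorphism

*Proof of Theorem 4.5.* Consider the analytic set
$$\Gamma=\{(z,w)\in\mathbb C^d\times\mathbb C^d:g(z)=h(w)\},$$
with projections $\pi_1,\pi_2$. For compact $K$, the set $\pi_1^{-1}(K)$ is a closed subset of the compact set $K\times h^{-1}(g(K))$. So $\pi_1$ is proper, and it is injective because $h$ is. The same holds for $\pi_2$.

By (1), $\pi_1(\Gamma)$ contains $\mathcal Z$. Facts (F1) and (F2) give, in turn, $\pi_1(\Gamma)=\mathbb C^d$, $\dim\Gamma=d$ and $\pi_2(\Gamma)=\mathbb C^d$. Both projections are now proper continuous bijections, hence homeomorphisms. Thus $\Gamma$ is the graph of the homeomorphism $a=\pi_2\circ\pi_1^{-1}$, and $g=h\circ a$. By (F3), $a$ and $a^{-1}$ are holomorphic, and they are polynomial in the polynomial case.

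For real $z$ we have $h(\overline{a(z)})=\overline{g(z)}=h(a(z))$, so $a(z)$ is real. The same argument applies to $a^{-1}$. Finally, $h(\hat z)=g(z)=h(a(z))$ on the supports, so $\hat z=a(z)$ there. ∎

### A.2 Identification under *do* interventions

Let $a$ be as in Theorem 4.5. For real $\alpha,\beta$, say that $a$ **matches** $(i,\alpha)$ with $(k,\beta)$ if $a_k=\beta$ on a non-empty relatively open subset of $H_{i,\alpha}\cap\mathbb R^d$.

**Lemma A.1.** *Suppose $a$ matches $(i,\alpha_1)$ with $(k_1,\beta_1)$. Then $a_{k_1}=\lambda z_i+c$, with real $\lambda\ne0$ and $c$, in each of these cases:*

1. *$a$ also matches $(i,\alpha_2)$ with some $(k_2,\beta_2)$, where $\alpha_2\ne\alpha_1$. In this case $k_1=k_2$.*
2. *$a$ is polynomial.*

*Proof.* First observe that, for any complex $\alpha,\beta$,
$$a(H_{i,\alpha})\subseteq H_{k,\beta}\quad\Longrightarrow\quad a(H_{i,\alpha})=H_{k,\beta}.\tag{2}$$
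Indeed, $a(H_{i,\alpha})$ is a closed complex submanifold of dimension $d-1$. It is therefore open and closed in the connected manifold $H_{k,\beta}$. By the identity theorem, a match gives the inclusion in (2), and hence the equality.

*Case 1.* The hyperplanes $H_{i,\alpha_1}$ and $H_{i,\alpha_2}$ are disjoint, so their images $H_{k_1,\beta_1}$ and $H_{k_2,\beta_2}$ are disjoint. This forces $k_1=k_2=:k$ and $\beta_1\ne\beta_2$.

Take a complex $\alpha\notin\{\alpha_1,\alpha_2\}$. Since $a$ is injective and $a(H_{i,\alpha_j})=H_{k,\beta_j}$, the function $a_k$ omits $\beta_1$ and $\beta_2$ on $H_{i,\alpha}$. By Picard's little theorem it is constant on every complex line in $H_{i,\alpha}$, and hence on $H_{i,\alpha}$.

It follows that $a_k(z)=\varphi(z_i)$ for an entire function $\varphi$. By (2), $a(H_{i,\alpha})=H_{k,\varphi(\alpha)}$ for every $\alpha$, so $\varphi$ is injective. An injective entire function is affine and non-constant.

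*Case 2.* The zero set of the polynomial $a_{k_1}-\beta_1$ is exactly $H_{i,\alpha_1}$. By the Nullstellensatz, it equals $\lambda(z_i-\alpha_1)^r$ with $\lambda\ne0$ and $r\ge1$. The Jacobian of $a$ is invertible, so $r=1$.

In both cases the coefficients are real because $a(\mathbb R^d)=\mathbb R^d$. ∎

*Proof of Theorem 5.3.* By Theorem 4.5, $\hat z=a(z)$. By Assumption 5.1 and Constraint 5.2, $a$ matches $(i,\alpha_j)$ with $(k_j,\beta_j)$. Lemma A.1 gives both parts. One component of $a$ cannot be a non-constant affine function of two different latents. So if all latents are intervened on, $a(z)=\Lambda\Pi z+c$. The last claim is the identity $g=h\circ a$. ∎

*Proof of Theorem 5.4.* Let $\alpha$ be the value used by the single-node interventions on $z_i$, or $0$ if there are none. For each multi-node intervention that targets $z_i$, choose another of its targets $z_l$, with value $\alpha'$, and form the factor $z_l-\alpha'$. Let $q(z_{-i})$ be the product of these factors and of one coordinate other than $z_i$. Then $q$ is non-constant and vanishes on each of those multi-node datasets.

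Define the coupling layer
$$a_i(z)=\alpha+(z_i-\alpha)e^{q(z_{-i})},\qquad a_l(z)=z_l\quad(l\ne i).$$
In every dataset that targets $z_i$, either $z_i=\alpha$ or $q=0$, so $a_i(z)=z_i$. Take $h=g\circ a^{-1}\in\mathcal E_1$, and take $f=a\circ g^{-1}$ on $g(\mathbb R^d)$. This pair solves (1) and outputs the true value of every intervened latent. No component of $a$ is a function of $z_i$ alone on an open set.

If there is no single-node intervention on $z_i$, use $a_i(z)=z_i+q(z_{-i})$ instead. Then $a^{-1}$ is polynomial. ∎

### A.3 Decoders with several sheets: the upper bound

*Proof of Theorem 5.6, part 1.* Discard datasets so that $t=2(s+1)^2$. Set
$$\mu=s(s+1),\qquad m=(s+1)(\mu+1).$$

**Step 1: the correspondence.** As in Appendix A.1, the set $\{g(z)=h(w)\}$ has finite projections, now with fibers of size at most $s$. Its dimension is therefore at most $d$. Extend $a$ holomorphically to a connected complex neighborhood of $U$. The identity $g=h\circ a$ persists there. The graph of the extension is a connected $d$-dimensional manifold, so it lies in one $d$-dimensional irreducible component $\Gamma$ of $\{g(z)=h(w)\}$.

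By (F1) and (F2), the projections $\pi_1,\pi_2:\Gamma\to\mathbb C^d$ are surjective. Let $s_1,s_2\le s$ be their numbers of sheets. The map $\rho=g\circ\pi_1=h\circ\pi_2$ is finite, with image $V=g(\mathbb C^d)$.

**Step 2: an auxiliary polynomial.** Vanishing to order $\mu$ at the $t$ points $(\alpha_j,\beta_j)$ imposes
$$t\mu(\mu+1)/2=(s+1)^2\mu(\mu+1)<(m+1)^2$$
linear conditions. So there is a nonzero polynomial $Q$ in two variables, of degree at most $m$ in each, that vanishes to order at least $\mu$ at all these points. Put $q(z,w)=Q(z_i,w_k)$. We claim that $q\equiv0$ on $\Gamma$. Steps 3 to 5 assume otherwise and reach a contradiction.

**Step 3: two factorizations.** Off the critical sets of $\pi_1$ and $\pi_2$, define
$$R_1(z)=\prod_{p\in\pi_1^{-1}(z)}q(p),\qquad R_2(w)=\prod_{p\in\pi_2^{-1}(w)}q(p).$$
These functions are holomorphic, and by properness they are bounded on bounded sets. They extend to entire functions by Riemann's extension theorem. Neither is identically zero, because $\Gamma\cap\{q=0\}$ has dimension less than $d$.

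Let $z^*$ be a relative interior point of $\mathcal Z^{(i,j)}\cap U$. Near $z^*$, the function $a_k-\beta_j$ vanishes on $H_{i,\alpha_j}$, so $q(z,a(z))=O(|z_i-\alpha_j|^\mu)$. This is one factor of $R_1(z)$, and the other factors are bounded. Hence $\partial_{z_i}^lR_1$ vanishes on an open piece of $H_{i,\alpha_j}$ for every $l<\mu$, and therefore on all of $H_{i,\alpha_j}$.

The map $a$ is biholomorphic near $z^*$, and it maps a piece of $H_{i,\alpha_j}$ onto a piece of $H_{k,\beta_j}$. The same argument, using its local inverse, applies to $R_2$. We obtain nonzero entire functions $\tilde R_1,\tilde R_2$ with
$$R_1=\tilde R_1\prod_j(z_i-\alpha_j)^\mu,\qquad R_2=\tilde R_2\prod_j(w_k-\beta_j)^\mu.\tag{3}$$

**Step 4: restriction to a curve.** Let $\Sigma\subset V$ be the union of:

- the critical set of $\rho$;
- the images under $g$ and $h$ of the critical sets of $\pi_1$ and $\pi_2$, respectively;
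- the image under $\rho$ of the zero set of $q(z,w)R_1(z)R_2(w)$ in $\Gamma$.

This is an analytic set of dimension less than $d$. Choose $z^0\in\mathbb C^d$ with $g(z^0)\notin\Sigma$, and put
$$\gamma(\zeta)=g\big(z^0+(e^\zeta-1)\mathbf e_i\big),$$
where $\mathbf e_i$ is the $i$th basis vector. The set $\gamma^{-1}(\Sigma)$ is closed and discrete in $\mathbb C$. Outside it, the fiber $\rho^{-1}(\gamma(\zeta))$ has constant size and its points depend locally holomorphically on $\zeta$. They stay bounded for bounded $\zeta$.

Consequently, for every entire function $F$ of $(z,w)$, the coefficients of the monic polynomial
$$P_F(X;\zeta)=\prod_{p\in\rho^{-1}(\gamma(\zeta))}\big(X-F(p)\big)$$
extend to entire functions of $\zeta$. For a function $\psi$ on $\Gamma$, write
$$\langle\psi\rangle_r=M_r\sum_{p\in\rho^{-1}(\gamma(\zeta))}\psi(p).$$
If $F$ has no zero on $\rho^{-1}(\gamma(0))$, Jensen's inequality gives
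$$\langle\log|F|\rangle_r=M_r\log|P_F(0;\zeta)|\ge\log|P_F(0;0)|>-\infty.\tag{4}$$
By (3) and the choice of $z^0$, none of $\tilde R_1$, $\tilde R_2$, $z_i-\alpha_j$, $w_k-\beta_j$ has a zero on that fiber.

**Step 5: comparing growth.** Put $A(r)=\langle\log^+|z_i|\rangle_r$ and $B(r)=\langle\log^+|w_k|\rangle_r$. Since $\pi_1$ is surjective, each fiber contains a point with $z_i=z_i^0+e^\zeta-1$. Hence $A(r)\ge r/\pi-O(1)$, and $\log r=o(A+B)$.

For $x\in V\setminus\Sigma$, each $z\in g^{-1}(x)$ has exactly $s_1$ preimages under $\pi_1$. Also, $\log|q|\le m\log^+|z_i|+m\log^+|w_k|+O(1)$. Therefore
$$\langle\log|R_1|\rangle_r=s_1\langle\log|q|\rangle_r\le sm(A+B)+O(1).$$
Using (3), and (4) for $\tilde R_1$, we get
$$\mu\sum_j\langle\log|z_i-\alpha_j|\rangle_r\le sm(A+B)+O(1).\tag{5}$$

Factor $P_{z_i}$ into monic irreducible polynomials over the field of meromorphic functions. Their coefficients are entire, because their roots are locally bounded. Each factor has degree at most $s$, since its roots are generically distinct and $z_i$ takes at most $s$ values on a fiber of $g$.

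Apply (F5) to each factor with non-constant roots and sum, counting repeated factors repeatedly. A constant root differs from every $\alpha_j$ and contributes $O(1)$. Outside a set of radii of finite measure, this gives
$$\sum_j\langle\log|z_i-\alpha_j|\rangle_r\ge(t+1-2s)A-o(A+B).\tag{6}$$

The analogues of (5) and (6) hold for $w_k$ and the distinct values $\beta_j$, with the roles of $A$ and $B$ exchanged. Add the two resulting inequalities, divide by $A+B$, and let $r\to\infty$ outside the exceptional set. The result is
$$\mu(t+1-2s)\le2sm.$$
The left side equals $\mu(2\mu+3)$ and the right side equals $\mu(2\mu+2)$. This contradiction proves the claim.

**Step 6: conclusion.** We now have $Q(z_i,a_k(z))=0$ on $U$. For all but finitely many $\alpha$, the polynomial $Q(\alpha,\cdot)$ is nonzero. For such $\alpha$, the continuous function $a_k$ takes finitely many values on $U\cap\{z_i=\alpha\}$, so it is locally constant there. Thus $\nabla_{z_{-i}}a_k=0$ on a dense subset of $U$, and hence on $U$.

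The Jacobian of $a$ is invertible, so $\partial a_k/\partial z_i$ never vanishes. This gives the statement for convex $U$. ∎

### A.4 Decoders with several sheets: the lower bound

*Proof of Theorem 5.6, part 2.* We build the decoders from two plane curves of degree $m=\lfloor s/4\rfloor\ge2$ that cross $m^2$ times.

**The curves.** Let $T$ be the Chebyshev polynomial of degree $m$, and let $\delta(u)=T(T(u))-u$. Solving $\cos(m^2\theta)=\cos\theta$ on $[0,\pi]$ shows that $\delta$ has $m^2$ distinct roots $\alpha_j\in[-1,1]$. They are simple because $\deg\delta=m^2$. Put $\beta_j=T(\alpha_j)$. These values are distinct, since $T(\beta_j)=\alpha_j$.

The curves $\sigma(u)=(u,T(u))$ and $\tilde\sigma(v)=(T(v),v)$ satisfy $\sigma(u)=\tilde\sigma(v)$ exactly at the pairs $(u,v)=(\alpha_j,\beta_j)$. At these pairs their tangent vectors are linearly independent, with determinant $-\delta'(\alpha_j)\ne0$.

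**The decoders.** Identify $y\in\mathbb R^{10}$ with a real polynomial of degree at most three in $\xi\in\mathbb R^2$. Put $F_y(\xi)=\xi_1^4+\xi_2^4+y(\xi)$, and define
$$g(u,y)=\big(F_y(\sigma(u)),\,y\big),\qquad h(v,y)=\big(F_y(\tilde\sigma(v)),\,y\big).$$
The first components have degree $4m$ in $u$ and in $v$, with constant leading coefficients. Hence $g,h\in\mathcal E_{4m}\subseteq\mathcal E_s$. Moreover,
$$g(\alpha_j,y)=h(\beta_j,y)\quad\text{for all }y.\tag{7}$$

**An arc through all the crossings.** Choose a real polynomial $b$ with $b(\alpha_j)=\beta_j$ and $b'(\alpha_j)=1$. Write
$$\tilde\sigma(b(u))-\sigma(u)=\delta(u)\,\omega(u),$$
with $\omega$ a polynomial vector. The vector $\omega(u)$ never vanishes. Away from the $\alpha_j$ the left side is nonzero, and at $\alpha_j$ we have $\delta'(\alpha_j)\omega(\alpha_j)=\tilde\sigma'(\beta_j)-\sigma'(\alpha_j)\ne0$.

Define
$$J_u(y)=\int_0^1\nabla F_y\big(\sigma(u)+\tau\delta(u)\omega(u)\big)\cdot\omega(u)\,d\tau,$$
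so that $F_y(\tilde\sigma(b(u)))-F_y(\sigma(u))=\delta(u)J_u(y)$. Let $K_u$ be the convex set of all $y$ with
$$J_u(y)=0,\qquad\nabla F_y(\sigma(u))\cdot\sigma'(u)>0,\qquad\nabla F_y(\tilde\sigma(b(u)))\cdot\tilde\sigma'(b(u))>0.$$

Each $K_u$ is non-empty. If $\delta(u)\ne0$, a cubic can prescribe values and gradients at the two distinct points involved. If $u=\alpha_j$, choose the gradient at the common point to have inner product $1$ with both tangent vectors. This gradient is orthogonal to $\omega(\alpha_j)$, so $J_u(y)=0$.

If $y_0\in K_{u_0}$, then for $u$ near $u_0$ the polynomial
$$\xi\mapsto y_0(\xi)-J_u(y_0)\,\frac{\xi\cdot\omega(u)}{\|\omega(u)\|^2}$$
lies in $K_u$. A partition of unity therefore gives a continuous choice $y_u\in K_u$ for $u\in[-2,2]$. Membership in $K_u$ does not involve the constant term of $y_u$, so we set that term equal to $u$.

**The data and the encoder.** We have $g(u,y_u)=h(b(u),y_u)$. The two inequalities defining $K_u$ make $g$ and $h$ local diffeomorphisms along the compact arcs $\{(u,y_u)\}$ and $\{(b(u),y_u)\}$. Each map is injective on its arc, because the constant term of $y_u$ records $u$. So each is an analytic diffeomorphism on a neighborhood of its arc.

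Let $f$ be the inverse of $h$ on that neighborhood. Take $\mathcal Z=\{(u,y):|u|\le2,\ \|y-y_u\|\le\eta\}$, let $U$ be its interior, and let $\mathcal Z^{(1,j)}=\mathcal Z\cap\{u=\alpha_j\}$. For small $\eta>0$, identity (1) and Assumptions 5.1 and 5.5 hold. By (7), $a_1=\beta_j$ on $\mathcal Z^{(1,j)}$ for all $m^2$ values of $j$.

Suppose $\nabla_ya_1=0$ on $U$, and fix $u\in(-2,2)$ with $\delta(u)\ne0$. Then $a(u,y)=(b(u),y)$ for all $y$ near $y_u$. So $F_y(\sigma(u))=F_y(\tilde\sigma(b(u)))$ for an open set of $y$. This is impossible, since linear polynomials separate these two points. ∎

### A.5 Imperfect interventions and independent support

**Lemma A.2.** *Let $a$ be as in Theorem 4.5 and let $U\subseteq\mathbb R^d$ be open. Let $I=\prod_jI_j$ and $\hat I=\prod_j\hat I_j$ be products of closed sets with $a(U\cap I)=a(U)\cap\hat I$. Then for each visible $\alpha\in\partial I_i$, the map $a$ matches $(i,\alpha)$ with some $(k,\beta)$.*

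*Proof.* By visibility, there is a relatively open ball $D$ in $\{z_i=\alpha\}$ that lies in $U\cap\partial I$. Since $a$ is a homeomorphism of $\mathbb R^d$, we have $a(D)\subseteq\partial\hat I$. So $D$ is covered by the $d$ relatively closed sets $\{z\in D:a_k(z)\in\partial\hat I_k\}$, and one of them contains a smaller ball. The boundary of a closed subset of $\mathbb R$ contains no interval. The continuous function $a_k$ is therefore constant on that ball. ∎

*Proof of Theorem 5.9.* By Theorem 4.5, $\hat U=a(U)$ and $f(g(\mathcal Z'))=a(\mathcal Z')$. Assumption 5.7 and Constraint 5.8 then give $a(U\cap I)=a(U)\cap\hat I$. Apply Lemma A.2 to the visible boundary points, and then apply Lemma A.1. ∎

*Proof of Theorem 6.3.* The product $f(\mathcal X)=a(\mathcal Z)$ is closed and non-empty, so its factors are closed. Apply Lemma A.2 with $U=\mathbb R^d$ and $I=\mathcal Z$. Every boundary point of $\mathcal Z_i$ is visible.

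A closed subset of $\mathbb R$ with non-empty interior has no boundary point only if it is $\mathbb R$. It has exactly one only if it is a half-line. Lemma A.1 now gives sufficiency in both cases.

For necessity, fix $l\ne i$. If $\mathcal Z_i=\mathbb R$, replace $z_i$ by $z_i+z_l$. If $\mathcal Z_i$ is a half-line with endpoint $\alpha$, replace $z_i$ by $\alpha+(z_i-\alpha)e^{z_l}$. The resulting automorphism $a$ preserves $\mathcal Z$, and none of its components is a function of $z_i$ alone. Take $h=g\circ a^{-1}$ and $f=a\circ g^{-1}$. In the first case $h$ is polynomial whenever $g$ is. ∎

### A.6 Finite samples and approximate fits

**Lemma A.3.** *Let $F:\mathbb R^N\times\mathbb R^l\to\mathbb R$ be real analytic, and let $\xi_1,\dots,\xi_{N+1}$ be independent random vectors with densities on $\mathbb R^l$. Almost surely, every $\theta$ with $F(\theta,\xi_j)=0$ for all $j$ satisfies $F(\theta,\cdot)\equiv0$.*

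*Proof.* The zero set of a nonzero analytic function on a connected analytic manifold is covered by countably many connected analytic submanifolds of lower dimension. Indeed, at each zero, some partial derivative in a chart (possibly the function itself) vanishes and has nonzero gradient. In particular, the zero set has measure zero.

Let $\Omega$ be the open set $\{\theta:F(\theta,\cdot)\not\equiv0\}$. Let $\Omega_j$ be the set of $\theta\in\Omega$ that satisfy the first $j$ equations. We show by induction that, almost surely, $\Omega_j$ is covered by countably many connected analytic submanifolds of $\Omega$ of dimension at most $N-j$.

For $j=0$, use the components of $\Omega$. Given a cover at stage $j$, pick a point $\theta_M$ in each of its manifolds $M$. For almost every $\xi_{j+1}$, all the numbers $F(\theta_M,\xi_{j+1})$ are nonzero. The first paragraph, applied to $F(\cdot,\xi_{j+1})$ on each $M$, gives the next cover. At stage $N+1$ the cover is empty.

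The event $\Omega_{N+1}\ne\emptyset$ is a projection of a $\sigma$-compact set, so it is measurable. By Fubini's theorem it has probability zero. ∎

*Proof of Theorem 7.1.* For part 1, apply Lemma A.3 to $\|h_\theta(f_\theta(g(z)))-g(z)\|^2$. For $j=1,2$, apply it also to $f_{\theta,k}(g(z))-\beta$ on $\{z_i=\alpha_j\}$, with parameter $(\theta,\beta)\in\mathbb R^{N+1}$. Almost surely, every $\theta$ with zero empirical loss then satisfies (1) and Constraint 5.2. Theorem 5.3 applies.

For part 2, the error equals
$$E(\theta)=\operatorname{Var}(\hat z_k)-\operatorname{Cov}(\hat z_k,z_i)^2/\operatorname{Var}(z_i).$$
Both $E$ and $L$ are real analytic, because the supports are compact. If $L(\theta)=0$, then Constraint 5.2 holds, and reconstruction holds on $\mathcal Z$ and hence on $\mathbb R^d$ by analyticity. Theorem 5.3 gives $E(\theta)=0$.

The Łojasiewicz inequality (Bierstone & Milman, 1988, Theorem 6.4) states that if two real-analytic functions satisfy $\{L=0\}\subseteq\{E=0\}$, then on each closed ball $|E|\le C|L|^\kappa$ for some $C,\kappa>0$. This is the required bound. ∎
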